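# The Price of Consistency Depends on the Network Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** On parallel links with affine latencies, a coordination mechanism that is given a prediction of the input rate can be optimal when the prediction is right (*consistency*) and within a factor 2 of optimal when it is wrong (*robustness*). We ask which networks keep this guarantee, and how much the others recover by settling for approximate consistency. Measuring both quantities at the worst user equilibrium, we find three regimes.

On series-parallel networks with non-constant polynomial latencies of degree at most $d$, consistency is compatible with the optimal robustness $d+1$. On every single-commodity network with affine latencies, $(1+\varepsilon)$-consistency is compatible with robustness $O(1/\varepsilon)$, where the constant depends on the size of the network. This dependence on $\varepsilon$ is tight on a fixed instance with eight vertices. On multi-commodity networks, where demand may appear between pairs predicted to have none, the trade-off collapses: any consistency below the classical Price of Anarchy can force robustness linear in the number of edges.

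## 1 Introduction

The Price of Anarchy (PoA) measures what a system loses when its users choose routes selfishly [KP99]. In non-atomic routing, its worst case does not depend on the topology. Two parallel links are as bad as any multi-commodity network [RT02, Rou03], which is one reason why parallel links are the usual testing ground for interventions.

A coordination mechanism (CM) intervenes by raising latencies, and the increase counts towards the social cost. Christodoulou, Christoforidis, Sgouritsa and Vlachos [CCSV25] gave such a mechanism a prediction of the input rate. Their MinCharge mechanism, for affine parallel links, places jumps just above the predicted optimal loads. Every equilibrium is then optimal if the prediction is correct, and within a factor 2 otherwise.

On parallel links, a jump only keeps users out. In a network it can also keep them in: a user who already pays one jump may be unable to leave, because every other route would trigger another. This suggests the following question.

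> *How much robustness does a given level of consistency cost, as a function of the topology, when both must hold at every equilibrium?*

### 1.1 Our Results

Throughout, $n$ and $m$ are the numbers of vertices and edges.

- In Section 3 we consider series-parallel networks with polynomial latencies of degree at most $d$. The MarginalJump mechanism is consistent and $(d+1)$-robust, with an arbitrarily small further loss if some latencies are constant (Theorem 1). This is optimal already on two links.

- In Section 4 we consider arbitrary single-commodity networks with affine latencies. The RankedJump mechanism is $(1+\varepsilon)$-consistent and $(2m)^{O(n)}/\varepsilon$-robust (Theorem 2). We then give one instance, with eight vertices, on which every $(1+\varepsilon)$-consistent CM has robustness $\Omega(1/\varepsilon)$ (Theorem 3). This settles the dependence on $\varepsilon$. We do not determine the best dependence on the size of the network.

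- In Section 5 we consider multi-commodity networks in which some commodities have predicted rate zero. Let $\alpha_d$ be the PoA for degree $d$, so that $\alpha_1=4/3$. For every $c<\alpha_d$, there are instances on which every $c$-consistent CM has robustness $\Omega(m)$ (Theorem 4). Hence, if robustness must be independent of the network size, no CM has better worst-case consistency than leaving the latencies alone.

### 1.2 Related Work

**Interventions.** CMs were introduced in [CKN09] and brought to non-atomic routing in [CMP14], where discontinuous latencies are used to beat $4/3$ on parallel links. A factor 2 also arises when the optimum of an affine game is enforced by constant taxes that count as cost [KK04]. The trapping effect behind our lower bounds is familiar from networks with hard capacities. There, the worst equilibrium can be arbitrarily bad although potential minimizers are good [CSS04]. Our setting differs in that the designer chooses the position and height of every jump, and a lower bound must defeat all such choices.

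**Algorithms with Predictions.** Consistency and robustness are the standard measures in this area [LV21], and [GKST22] applied them to the PoA of cost-sharing games. The two works closest to ours are [CCSV25] and its sequel [CCSV26], which treats general congestion games.

The trade-off in [CCSV26] measures consistency at one designated equilibrium, a potential minimizer. When that equilibrium is optimal, their bound for the worst equilibrium at an arbitrary rate is $(d+1)^{d+1}$. They also study consistency at all equilibria, the notion used here. For it, they record a tight robustness bound of $d+1$ on parallel links, and they prove that exact consistency excludes bounded robustness in general congestion games (their Theorem 5).

That qualitative impossibility is therefore theirs, as is the template of switching to a second latency function above a threshold flow, which both of our mechanisms follow. We add three things: the parallel-link bound extends to all series-parallel networks; with one commodity, robustness diverges at the rate $\Theta(1/\varepsilon)$; and with many commodities, the impossibility extends from consistency $1$ to every value below the PoA.

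## 2 Preliminaries

**The setting.** A network is a directed multigraph with a set of commodities, each a source–sink pair. The input rate $r$ specifies a nonnegative demand for each commodity. With a single commodity $(s,t)$, it is a number. A flow $f$ splits each demand over simple paths. A path is *used* if it receives a positive amount, and $f_e$ is the load of edge $e$.

Each latency $\ell_e$ is a polynomial with nonnegative coefficients and degree at most $d$, where $d\ge1$. The cost of $f$ is $C(f)=\sum_e f_e\ell_e(f_e)$, and $C_{opt}(r)$ is the least cost at rate $r$. The PoA of this class is $\alpha_d$, where [Rou03]
$$1/\alpha_d=\min_{0\le x\le1}\,(x^{d+1}+1-x).$$

**Marginal costs.** Let $\ell_e^*(x)=\ell_e(x)+x\ell_e'(x)$. A flow $f^*$ is optimal if and only if its used paths are shortest under the lengths $\ell^*_e(f^*_e)$ [BMW56]. For a single commodity, let $\mu(r)$ be the resulting $s$–$t$ distance. Every edge with $f_e^*>0$ lies on a shortest path from $s$, so any path made of such edges is a shortest path between its endpoints. Also,
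$$r\mu(r)=\sum_e f_e^*\ell_e^*(f_e^*)\le(d+1)\,C_{opt}(r).\tag{1}$$
With a single commodity we assume that no $s$–$t$ path has identically zero latency, since otherwise all equilibria of the unmodified network cost nothing. Thus $\mu(r)>0$ for $r>0$.

**Coordination Mechanisms (CMs).** A CM replaces each $\ell_e$ by a finite, nondecreasing, left-continuous function $\hat\ell_e\ge\ell_e$. We write $\hat\ell^+_e(x)$ for its right limit at $x$, and $\hat C(f)=\sum_e f_e\hat\ell_e(f_e)$.

As in [CMP14, CCSV25, CCSV26], a *Nash flow* is a user equilibrium [BS94]. That is, for every used path $P$ and every path $Q$ of the same commodity,
$$\sum_{e\in P\setminus Q}\hat\ell_e(f_e)\le\sum_{e\in Q\setminus P}\hat\ell_e^+(f_e).\tag{2}$$
Adding the shared edges gives
$$\sum_{e\in P}\hat\ell_e(f_e)\le\sum_{e\in Q}\hat\ell_e^+(f_e).\tag{3}$$

**Learning-augmented framework.** An *instance* is a network with its latencies and a nonzero predicted rate $\bar r$. The CM may depend on the whole instance. It is *$c$-consistent* if every Nash flow at rate $\bar r$ has $\hat C(f)\le c\,C_{opt}(\bar r)$, and *consistent* if $c=1$. It is *$\rho$-robust* if, for every $r$, every Nash flow at rate $r$ has $\hat C(f)\le\rho\,C_{opt}(r)$.

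**Equilibrium existence.** We use the standard potential argument in the following form.

**Lemma 1.** *For every CM and every rate, there are a flow $f$ and prices $p_e\in[\hat\ell_e(f_e),\hat\ell_e^+(f_e)]$ such that every used path has minimum price for its commodity. This flow is a Nash flow.*

*Proof.* Extend $\hat\ell_e$ to negative arguments by the value $\hat\ell_e(0)$. The function $\sum_e\int_0^{f_e}\hat\ell_e(x)\,dx$ is finite and convex, and its subdifferential is the product of the stated intervals. At a minimizer $f$ over the polytope of feasible loads, some subgradient $p$ satisfies $p\cdot(g-f)\ge0$ for all feasible $g$. So used paths have minimum price. Cancelling the shared edges of $P$ and $Q$ gives (2). ∎

## 3 A Consistent Mechanism for Series-Parallel Networks

In this section we define a mechanism under which no edge can exceed its predicted load unless the whole network does (Lemma 3). Consistency and robustness both follow from this (Theorem 1), and the robustness is optimal (Lemma 4).

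A *series-parallel* network is a single-commodity network built from single edges by series and parallel composition. The networks that arise in this construction are its *components*. We write $f(H)$ for the amount of flow crossing component $H$. We need a well-known property of these networks (cf. [Mil06]).

**Lemma 2.** *Let $g,g'$ be flows in a series-parallel network $H$, with $g(H)\le g'(H)$ and $g'(H)>0$. Then some path through $H$ has $g_e\le g'_e$ and $g'_e>0$ on all its edges.*

*Proof.* Use induction. In a series composition, concatenate the two paths. In a parallel composition, recurse into a part where $g$ is strictly smaller than $g'$. If there is none, the flows agree in value on both parts, and we recurse into a part where $g'$ is positive. ∎

### 3.1 MarginalJump Mechanism

**Definition 1 (MarginalJump Mechanism).** Let $\bar f$ be an optimal flow for $\bar r$. Let $\gamma>0$; if no latency is constant, $\gamma=0$ is also allowed. Set
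$$\hat\ell_e(x)=\begin{cases}\ell_e(x),& x\le\bar f_e,\\[2pt] \ell^*_e(x)+\dfrac{\gamma\mu(\bar r)}{m}\bigl(1-2^{\bar f_e-x}\bigr),& x>\bar f_e.\end{cases}$$

The last term only breaks ties. We have $\hat\ell_e(x)>\ell_e^*(\bar f_e)$ for $x>\bar f_e$, and $\hat\ell_e^+(x)\le\ell^*_e(x)$ for $x\le\bar f_e$.

**Lemma 3.** *On a series-parallel network, every Nash flow $f$ of MarginalJump at a rate $r\le\bar r$ has $f_e\le\bar f_e$ on all edges.*

*Proof.* Call a component $H$ *overloaded* if $f(H)>\bar f(H)$. Let $\mu_H$ be the length of a shortest path through $H$ under the lengths $\ell_e^*(\bar f_e)$. We prove two statements by induction on $H$:

1. If $H$ is overloaded, every used path crossing $H$ pays more than $\mu_H$ inside $H$.
2. If one of the two parts of $H$ is overloaded, so is $H$.

For a single edge, the first statement holds by the definition of the mechanism. In a series composition, the whole and its two parts are overloaded together, and both statements follow.

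Now let $H$ be the parallel composition of $H_1$ and $H_2$. If neither part is overloaded there is nothing to prove, so suppose $H_1$ is. Then some used path crosses $H_1$, and every such path pays more than $\mu_{H_1}\ge\mu_H$ there.

Suppose that $H_2$ is not overloaded and $\bar f(H_2)>0$. Lemma 2 gives a path $R$ through $H_2$ with $f_e\le\bar f_e$ and $\bar f_e>0$ on its edges. Hence
$$\sum_{e\in R}\hat\ell_e^+(f_e)\le\sum_{e\in R}\ell_e^*(\bar f_e)=\mu_H.$$
A user of $H_1$ would gain by switching to $R$, contradicting (2). So either $H_2$ is overloaded too, or $f(H_2)=\bar f(H_2)=0$. In both cases the two statements hold for $H$.

By the second statement, an overloaded edge would make the whole network overloaded, which means $r>\bar r$. ∎

**Theorem 1.** *On series-parallel networks with latencies of degree at most $d$, MarginalJump is consistent and $(1+\gamma)(d+1)$-robust. In particular, if no latency is constant, taking $\gamma=0$ gives robustness $d+1$.*

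*Proof.* Let $f$ be a Nash flow at rate $r>0$. If $r=\bar r$, Lemma 3 gives $\hat C(f)=C(f)\le C(\bar f)$, so the mechanism is consistent.

For general $r$, let $f^*$ be optimal at rate $r$. Lemma 2 gives a path $Q$ with $f_e\le f^*_e$ and $f^*_e>0$ on its edges. Thus $\sum_{e\in Q}\ell_e^*(f_e)\le\mu(r)$.

**Case 1: $r\le\bar r$.** By Lemma 3, $\hat\ell_e^+(f_e)\le\ell_e^*(f_e)$ on every edge. So $\sum_{e\in Q}\hat\ell^+_e(f_e)\le\mu(r)$.

**Case 2: $r>\bar r$.** The tie-breaking terms add at most $\gamma\mu(\bar r)$ to this sum. Lemma 2, applied to $\bar f$ and $f^*$, shows that $\mu(\bar r)\le\mu(r)$.

In both cases, (3) shows that every user pays at most $(1+\gamma)\mu(r)$. Now apply (1). ∎

### 3.2 Optimality

The matching bound is known for parallel links (see Section 1.2). We include a short proof because our CMs, unlike those of [CCSV25], need not be strictly increasing.

**Lemma 4 (Lower bound).** *For every $\rho<d+1$, some two-link instance with non-constant latencies has no consistent, $\rho$-robust CM.*

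*Proof.* For small $\sigma>0$, take $\ell_1(x)=x^d$, $\ell_2(x)=x/\sigma+d+1-2\sigma$ and $\bar r=1+\sigma^2$. The unique optimum is $(1,\sigma^2)$. A consistent CM must make it a Nash flow, so $\hat\ell_1^+(1)\ge d+1-\sigma$.

At rate $r=1+\sqrt{(d+1)\sigma}$, either link 1 carries more than $1$, or link 2 alone contributes at least $d+1$ to the cost. Either way $\hat C\ge d+1-\sigma$. Meanwhile $C_{opt}(r)\le r^{d+1}$, which tends to $1$ as $\sigma\to0$. ∎

## 4 Single-Commodity Networks

In this section latencies are affine and the network is arbitrary. We first give a mechanism whose jumps grow along a topological order, so that a trapped user can always escape through smaller jumps (Theorem 2). We then show that its dependence on $\varepsilon$ is optimal (Theorem 3).

### 4.1 RankedJump Mechanism

Scale the unit of flow so that $\bar r=1$, and write $\mu=\mu(1)$. Choose an optimal flow $\bar f$ whose support is acyclic, and decompose it into at most $m$ paths. Each of these paths has $\sum_e\ell_e(\bar f_e)\le\mu$.

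Number the vertices $1,\dots,n$ so that all support edges go forward. The *rank* $\operatorname{rk}(e)$ of a support edge is the number of its head. All other edges have rank $n+1$. Put
$$K=2m,\qquad B=K^{n+3}\mu,\qquad W_k=2^kB,\qquad \Gamma=2^{n+1}K^{n+3}.$$
Then $W_{n+1}=\Gamma\mu$, and $B+\sum_{1\le j<k}W_j<W_k$ for all $k\ge1$.

**Definition 2 (RankedJump Mechanism).** For $0\le\varepsilon\le1$, let $\delta=\varepsilon/(2K\Gamma)$. Give edge $e$ the threshold $c_e=\bar f_e+\delta K^{-\operatorname{rk}(e)}$, and set
$$\hat\ell_e(x)=\begin{cases}\ell_e(x),&x\le c_e,\\ \ell_e(x)+W_{\operatorname{rk}(e)},&x>c_e.\end{cases}$$

**Lemma 5.** *In every Nash flow $f$ of RankedJump at rate $1$, every user pays less than $W_{n+1}$, and $f_e\le c_e$ for all $e$.*

*Proof.* Some path $Q_0$ of the decomposition carries at least $1/m$. On its edges $f_e\le1\le m\bar f_e$, so $\sum_{e\in Q_0}\ell_e(f_e)\le m\mu\le B$. These edges have distinct ranks, all at most $n$. Hence $\sum_{e\in Q_0}\hat\ell^+_e(f_e)<W_{n+1}$, and (3) gives the first claim. In particular, no edge of rank $n+1$ exceeds its threshold.

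For the second claim, let
$$\theta=\max_e K^{\operatorname{rk}(e)}(f_e-\bar f_e),$$
and suppose $\theta>\delta$. Let $e$ attain the maximum. It exceeds its threshold, so its rank $k$ is at most $n$. Let $v$ be its head.

Every edge leaving $v$ has rank above $k$. So $f-\bar f$ sums to at most $m\theta K^{-k-1}=\theta K^{-k}/2$ over those edges, while it equals $\theta K^{-k}$ on $e$. Since $f-\bar f$ is a circulation, another edge $e'$ entering $v$ satisfies
$$\bar f_{e'}-f_{e'}\ge\theta K^{-k-1}.$$

Some path of the decomposition through $e'$ therefore carries at least $\theta K^{-n-2}$. Let $R$ be its prefix from $s$ to $v$. Every $h\in R$ has
$$f_h\le\bar f_h+\theta\le K^{n+3}\bar f_h,$$
so $\sum_{h\in R}\ell_h(f_h)\le B$. The edge $e'$ is strictly below its threshold, and the other edges of $R$ have distinct ranks below $k$. Hence $\sum_{h\in R}\hat\ell_h^+(f_h)<W_k$.

Take a used path $P$ through $e$. Let $Q$ be a simple $s$–$t$ path contained in $R$ followed by the part of $P$ after $v$. Then $e\in P\setminus Q$ and $Q\setminus P\subseteq R$. Since $\hat\ell_e(f_e)\ge W_k$, this contradicts (2). ∎

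**Theorem 2.** *On every single-commodity network with affine latencies, RankedJump is $(1+\varepsilon)$-consistent for $0\le\varepsilon\le1$. For $\varepsilon>0$ it is also $(2m)^{O(n)}/\varepsilon$-robust. This bound does not depend on the latencies or on the prediction.*

*Proof.* Let $f$ be a Nash flow at rate $1$. By Lemma 5, $\hat C(f)=C(f)$. Each edge with $f_e>\bar f_e$ is used, so
$$f_e\ell_e(f_e)-\bar f_e\ell_e(\bar f_e)\le2(f_e-\bar f_e)\,\ell_e(f_e)\le2\delta\Gamma\mu.$$
Summing and using (1) gives
$$\hat C(f)-C_{opt}(1)\le K\delta\Gamma\mu=\varepsilon\mu/2\le\varepsilon\,C_{opt}(1).$$

For robustness, let $r_0=\delta K^{-n-1}$. This is at most $1$ and at most every threshold. Let $f$ be a Nash flow and $f^*$ an optimal flow, both at rate $r$.

**Case 1: $r<r_0$.** All loads are strictly below the thresholds. So $f$ is an equilibrium of the original network, and $\hat C(f)\le\frac43C_{opt}(r)$.

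**Case 2: $r\ge r_0$.** Average (3) over the paths of $f$ and $f^*$. Then apply the inequality $y\ell(x)\le y\ell(y)+x\ell(x)/4$, which holds for affine $\ell$. This gives
$$\hat C(f)\le\sum_ef^*_e\ell_e(f_e)+rn\Gamma\mu\le C_{opt}(r)+\tfrac14\hat C(f)+rn\Gamma\mu.$$
The flow $f^*/r$ has rate $1$ and costs at most $\max\{r^{-1},r^{-2}\}\,C_{opt}(r)$. Hence $C_{opt}(r)\ge r\min\{r,1\}\,C_{opt}(1)\ge rr_0\mu/2$. Therefore
$$\frac{\hat C(f)}{C_{opt}(r)}\le\frac43\Bigl(1+\frac{2n\Gamma}{r_0}\Bigr)=\frac{(2m)^{O(n)}}{\varepsilon}.\qquad∎$$

### 4.2 A Matching Lower Bound

Our instance is a refinement of Braess's network [Bra68]. Its vertices are $s,y_1,y_2,v,w,z_1,z_2,t$, and the prediction is $\bar r=24$. The table lists its 21 edges, with $i\in\{1,2\}$, together with a flow $\bar f$.

| Type | Endpoints | $\ell_e(x)$ | $\bar f_e$ | $\ell_e(\bar f_e)$ | $\ell^*_e(\bar f_e)$ |
|---|---|---|---|---|---|
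| outer, fast | $s\to y_i$, $z_i\to t$ | $x$ | 11 | 11 | 22 |
| outer, slow | $s\to y_i$, $z_i\to t$ | $x+20$ | 1 | 21 | 22 |
| cut | $y_i\to v$, $w\to z_i$ | $x$ | 6 | 6 | 12 |
| side, fast | $y_i\to w$, $v\to z_i$ | $x+1$ | 5 | 6 | 11 |
| side, slow | $y_i\to w$, $v\to z_i$ | $x+9$ | 1 | 10 | 11 |
| bridge $b$ | $v\to w$ | $x$ | 0 | 0 | 0 |

Cut edges and side edges are called *inner*. Every $s$–$t$ path has two outer edges and two inner edges. It has one cut edge if it avoids the bridge, and two otherwise.

Paths that avoid the bridge have marginal cost 67, and the others have marginal cost 68. So $\bar f$ is optimal, and its cost is 872. Expanding the cost around $\bar f$ shows that every flow $f$ of rate 24 satisfies
$$\hat C(f)-872=\sum_e(f_e-\bar f_e)^2+f_b+\sum_ef_e\bigl(\hat\ell_e(f_e)-\ell_e(f_e)\bigr).\tag{4}$$
All terms on the right are nonnegative.

Robustness at low rates requires a cheap bridge. The next lemma shows that a cheap bridge lets a tiny amount of flow push a heavily used edge over its jump, with all the users of that edge trapped.

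**Lemma 6 (Trapping lemma).** *Let $0<\xi\le10^{-4}$. If a CM for this instance has $\hat\ell_b(3\xi)\le1/3$, then some Nash flow at rate 24 costs more than $872+\xi$.*

*Proof.* Take a Nash flow $f$ at rate 24. We may assume $\hat C(f)\le872+\xi$. By (4), $f_b\le\xi$, and every $e\ne b$ satisfies
$$|f_e-\bar f_e|\le0.01,\qquad \ell_e(\bar f_e)-0.01\le\hat\ell_e(f_e)\le\ell_e(\bar f_e)+0.02.\tag{5}$$
We turn $f$ into an expensive Nash flow.

**Forced jumps.** Every slow edge $h$ is used, and the network is acyclic. So for any other path $R$ between the endpoints of $h$, condition (2) gives
$$\hat\ell_h(f_h)\le\sum_{e\in R}\hat\ell^+_e(f_e).\tag{6}$$
Such an $R$ is either the parallel fast edge or, when $h$ is a side edge, a cut edge together with the bridge. We also have $\hat\ell_b^+(f_b)\le1/3$. It follows from (5) and (6) that $\hat\ell^+_e(f_e)$ is at least $20.99$ on outer edges, at least $9.99$ on side edges, and at least $9.6$ on cut edges.

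**New loads.** Let $T\ge9.6$ be the least value of $\hat\ell_e^+(f_e)$ over the four cut edges. The instance is unchanged by swapping the $y_i$, by swapping the $z_i$, and by reversing all edges while exchanging $s\leftrightarrow t$, $y_i\leftrightarrow z_i$, $v\leftrightarrow w$. So we may assume that the minimum is attained at $a=(y_1,v)$.

Choose $0<\tau\le\xi$ with $\hat\ell_a(f_a+\tau)\le T+1/2$. Define loads $g$ by adding $\tau$ on $a$ and on $b$, and removing $\tau$ from the slow edge $y_1\to w$. This preserves flow conservation. Under $g$:

- right limits are at least $20.99$ on outer edges, $9.6$ on inner edges, and $T$ on cut edges;
- the upper bounds on $\hat\ell_e$ in (5) still hold for $e\notin\{a,b\}$;
- $\hat\ell_a(g_a)\le T+1/2$ and $\hat\ell_b(g_b)\le1/3$.

**Path decomposition.** Call $a$, $b$ and the eight slow edges *special*, and the other edges *ordinary*. We decompose $g$ so that each path has at most one special edge.

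Route the load of each slow edge $s\to y_i$ or $y_i\to w$ through $w$, avoiding $v$. Route the load of each of the other four slow edges, and that of the bridge, through $y_2\to v$. Complete all these paths with ordinary edges.

This uses at most $4.04+2\xi$ units of any ordinary inner edge, whose load is at least $4.99$. It uses at most $8.08+2\xi$ units of any ordinary outer edge, whose load is at least $10.99$. The remaining flow meets no special edge other than $a$, and we decompose it arbitrarily.

**Equilibrium.** Let $P$ be used in $g$, and let $Q\ne P$. We verify (2).

*Case 1: $P\setminus Q$ contains an ordinary edge.* Leaving the bridge aside, pair the edges of $P\setminus Q$ with those of $Q\setminus P$, outer with outer and inner with inner. If $a\in P\setminus Q$, then $P$ avoids the bridge, so $a$ is its only cut edge. In that case $Q\setminus P$ contains a cut edge, and we pair $a$ with it.

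Consider the left side of (2) minus the right side. A pair whose $P$-edge is ordinary contributes at most $6.02-9.6<-3$. The special edge of $P\setminus Q$, if there is one, contributes at most $1/2$ together with its partner. The total is negative.

*Case 2: $P\setminus Q$ is a single special edge $h$.* Then $Q$ replaces $h$ by another path $R$ between the same endpoints. There is no such path for $a$ or $b$, so $h$ is slow and $R$ has no slow edge. In passing from $f$ to $g$, the load of $h$ did not rise and the loads on $R$ did not fall. So (6) holds for $g$ as well.

Thus $g$ is a Nash flow. On $a$, at least $5.99$ units of flow pay a surcharge of at least $9.6-6.02$. By (4), $\hat C(g)>872+20$. ∎

**Theorem 3.** *On this instance, for $0<\varepsilon\le10^{-7}$, no $(1+\varepsilon)$-consistent CM is $1/(80000\,\varepsilon)$-robust. In particular, no consistent CM has finite robustness.*

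*Proof.* Let $\xi=1000\varepsilon$, and suppose that a CM is $1/(80\xi)$-robust. At rate $r=4\xi$, a path through the bridge and two fast outer edges shows that $C_{opt}(r)\le5r^2$. So a Nash flow at this rate costs at most $5r^2/(80\xi)=r/4$.

Every path avoiding the bridge has latency at least $1$. Hence the bridge carries at least $3r/4=3\xi$, and
$$\hat\ell_b(3\xi)\le\frac{r/4}{3r/4}=\frac13.$$
By Lemma 6, some Nash flow at rate 24 costs more than $872+\xi>(1+\varepsilon)\cdot872$. ∎

**Corollary 1.** *On this instance, the optimal robustness of $(1+\varepsilon)$-consistent CMs is $\Theta(1/\varepsilon)$ as $\varepsilon\to0$.*

## 5 Multi-Commodity Networks

The unmodified latencies are $\alpha_d$-consistent and $\alpha_d$-robust on every network. In this section we show that any fixed improvement in consistency makes robustness grow with the network.

**Theorem 4.** *For every $d\ge1$ and $c<\alpha_d$, there are $\kappa>0$ and arbitrarily large acyclic multi-commodity instances, with latencies of degree at most $d$, on which no $c$-consistent CM is $\kappa m$-robust. Some commodities in these instances have predicted rate zero.*

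### 5.1 The Construction

We take Pigou's network, make $q$ copies of its congestible link, and cut each copy into $k$ pieces. Robustness forces the jump on each piece to be small. A little auxiliary traffic can then trigger these jumps one at a time.

Fix integers $q\ge2$ and $k\ge1$. For $1\le i\le q$, *lane $i$* consists of edges $e_{i1},\dots,e_{ik}$, each of latency $x^d/k$. There is also one *bypass* edge, of constant latency $1$. All these edges are vertex-disjoint. Let $u_i$ be the tail of $e_{i1}$, and add new vertices $s$, $t$ and $z_{ij}$.

A *connector* is a path of two zero-latency edges with its own middle vertex. We add connectors:

- from the head of $e_{ij}$ to the tail of $e_{i,j+1}$, for $j<k$;
- from $s$ to each $u_i$, and from the head of each $e_{ik}$ to $t$;
- from $s$ and from each $u_i$ to the tail of the bypass;
- from the head of the bypass to $t$ and to each $z_{ij}$;
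- from the head of each $e_{ij}$ to $z_{ij}$;
- from the head of $e_{hk}$ to the tail of $e_{ij}$, for all $h<i$ and all $j$.

The network is acyclic and has $O(q^2k)$ edges. It has three kinds of commodities:

- The *main* commodity $(s,t)$ has predicted rate $q$.
- For $h<i$ and each $j$, the *auxiliary* commodity $(h,i,j)$ goes from $u_h$ to $z_{ij}$. Their predicted rates are equal and sum to $1$.
- Each edge has a *test* commodity, from its tail to its head, with predicted rate $0$.

The construction has three properties.

- **(a)** Every main path contains the bypass or a whole lane.
- **(b)** Every path of $(h,i,j)$ contains the bypass, or contains both the whole of lane $h$ and the edge $e_{ij}$.
- **(c)** Every edge is the only path between its endpoints.

For (a) and (b), note that a path can leave a lane early only towards one of that lane's own sinks. Also, $z_{ij}$ is reached only through $e_{ij}$ or the bypass. For (c), every edge has a tail of out-degree one or a head of in-degree one.

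Send the auxiliary traffic over the bypass, and split the main traffic optimally between the lanes and the bypass. This shows that
$$C_{opt}(\bar r)\le q/\alpha_d+1.\tag{7}$$

### 5.2 An Expensive Equilibrium

**Lemma 7.** *If a CM for this instance is $\eta k$-robust, with $0<\eta<1$, then some Nash flow at rate $\bar r$ costs at least $(q-1)(1-\eta)$.*

*Proof.* Give positive demand to just one test commodity. By (c), robustness implies $\hat\ell_e\le\eta k\,\ell_e$ for every edge. So connectors keep latency zero, and a lane edge costs at most $\eta$ at any load up to $1$.

At rate $\bar r$, take $f$ and $p$ from Lemma 1. Suppose first that the main commodity avoids the bypass. By (a), we can assign each of its used paths to a lane that the path contains. If lane $i$ is assigned $x_i$ units, then $\sum_ix_i=q$. Convexity gives $\hat C(f)\ge\sum_ix_i^{d+1}\ge q$, and we are done.

So assume that the main commodity uses the bypass, and let $\lambda\ge1$ be the price of the bypass. Then every lane has total price at least $\lambda$. Every main or auxiliary commodity has a path of price $\lambda$, and every lane edge with positive load has positive price.

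By (a) and (b), a used path therefore consists, apart from connectors, of the bypass alone or of exactly one lane. Only the main commodity can use the second kind. Thus all edges of lane $i$ have the same load $x_i$, and the lane has price exactly $\lambda$ if $x_i>0$.

**Raising the cheap lanes.** Call lane $i$ *cheap* if $x_i>0$ and its cost $\sum_j\hat\ell_{e_{ij}}(x_i)$ is below $1-\eta$. If no lane is cheap, every main user pays at least $1-\eta$, and we are done. Otherwise let $h$ be the first cheap lane. A lane costs at least $x_i^d$, so every cheap lane has $x_i<1$.

Choose $\tau>0$ such that $qk\tau\le x_h$, $\tau$ is at most the rate of an auxiliary commodity, and $x_i+\tau\le1$ for all cheap lanes.

In each cheap lane $i>h$, raise the edge loads from $x_i$ to $x_i+\tau$, one edge at a time. Each step increases the cost of the lane by at most $\eta$. If all its edges were raised, the lane would cost at least its price $\lambda\ge1$. So we can stop at a point where its cost lies in $[1-\eta,1)$.

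We realize these loads by a flow $g$. For each raised edge $e_{ij}$:

- move $\tau$ units of commodity $(h,i,j)$ from the bypass to the path through lane $h$ and $e_{ij}$;
- move $\tau$ units of the main commodity from lane $h$ to the bypass.

The loads on lane $h$ and on the bypass do not change.

**Equilibrium.** Every used path of $g$ costs at most $\lambda$. The bypass and the unchanged used lanes cost at most their price. The raised lanes cost less than $1$. The new auxiliary paths cost less than $(1-\eta)+\eta$.

No load has fallen except on connectors, so $\hat\ell_e^+(g_e)\ge p_e$ for all $e$.

Let $P$ be used, and let $Q$ be a path of the same commodity. By (a) and (b), there are two possibilities. Either $Q$ contains all the non-connector edges of $P$, and the left side of (2) is zero. Or $Q\setminus P$ contains the bypass or a whole lane, and the right side of (2) is at least $\lambda$. Hence $g$ is a Nash flow.

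Lane $h$ carries less than one unit of main flow, and all other main users pay at least $1-\eta$. So $\hat C(g)\ge(q-1)(1-\eta)$. ∎

*Proof of Theorem 4.* Since $c<\alpha_d$, we can fix a large $q$ and a small $\eta>0$ with
$$\frac{(q-1)(1-\eta)}{q/\alpha_d+1}>c.$$
By Lemma 7 and (7), for every $k$, no $\eta k$-robust CM is $c$-consistent. Since $q$ is fixed, $m=\Theta(k)$. ∎

**Corollary 2.** *Fix any finite $\rho\ge\alpha_d$. Over all multi-commodity instances of degree at most $d$, the best consistency that $\rho$-robust CMs can guarantee is exactly $\alpha_d$. For affine latencies it is $4/3$.*
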